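# The Price of a Redundant Preference Oracle in Offline Constrained RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline KL-regularized RLHF with several protected preference oracles, when every welfare floor must hold exactly in expectation over the training data. We ask what it costs when a binding constraint is redundant, for example because two protected groups happen to agree. At every regular instance with an active constraint, the optimal objective gap from $N$ comparisons is of order $1/N$ if the dual has a unique minimizer, and of order $N^{-2/3}$ otherwise. One learner attains both rates. Under strict complementarity, the exact constant of $N^{-2/3}$ is the value of a semidefinite program, which we solve in closed form for $m$ agreeing oracles. We also determine the exponents in the trade-off between the gap at a redundant instance and the worst-case gap.

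## 1 Introduction

**Table 1: Guarantees for estimated constraints.**

| Work | Feasibility | Guarantee | Non-unique multipliers |
|---|---|---|---|
| Xue et al. (2022) | Prescribed probability, asymptotically | Margin of order $N^{-1/2}$ | Excluded |
| Joshi et al. (2025) | On average | Unused budget $O(1/N)$ for sequential thresholds | Not studied |
| Latham and Moharrami (2026) | High probability | Gap $O(N^{-1/2})$ for one constraint | No separate rate |
| **This paper** | **On average** | **Gap $\Theta(1/N)$ or $\Theta(N^{-2/3})$** | **Determine the rate** |

*Reinforcement learning from human feedback* (RLHF) fits a reward to pairwise comparisons and optimizes it under a KL penalty. The curvature of the penalty makes the loss quadratic in the reward error, which yields gaps of order $1/N$ (Zhao et al., 2024).

Latham and Moharrami (2026) add welfare floors for protected groups, each with its own preference oracle:

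$$
\max_\pi\ \mathbb E_\pi[r_1]-\eta\,\mathbb E_x D_{\rm KL}(\pi\,\|\,\pi_0)\quad\text{s.t.}\quad \mathbb E_\pi[r_k]\ge b_k,\quad k=2,\dots,m+1 .
$$

In their bound the target oracle contributes $1/N$, while a protected oracle contributes $N^{-1/2}$. They also observe that the dual loses strong convexity when the protected rewards are linearly dependent. We ask whether such dependence has a statistical cost. A second group that agrees with the first leaves the optimization problem unchanged. Does it leave the learning problem unchanged?

Each floor is already an average over prompts and responses. We also average over the training data, and we allow no violation. This is the long-run welfare of a group when the system is repeatedly retrained on fresh batches. Raising each threshold by a confidence radius meets the requirement at a cost of about $N^{-1/2}$. We show that this is suboptimal at every regular instance, and that redundancy decides by how much.

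We make three contributions. First, we prove that every valid learner has gap $\Omega(N^{-2/3})$ at every regular instance with non-unique multipliers. Second, we give one learner that attains this rate, and attains the optimal rate $1/N$ when the multiplier is unique. Under strict complementarity, the constants of $N^{-2/3}$ can be matched. Third, we show that a gap of $N^{-\alpha}$ at a redundant instance, with $1/2<\alpha\le2/3$, costs $N^{\alpha-1+o(1)}$ in the worst case.

Here is the intuition for the exponent. If two groups differ by an unknown amount $z$, expected welfare must lie above a function with a kink, such as $|z|$. The expectation of a learner is smooth in $z$. If it clears the kink by $\epsilon$, it must have curvature about $1/\epsilon$. Estimating $z^2/\epsilon$ without bias has variance about $(N\epsilon)^{-2}$, and the KL penalty charges for variance. The sum $\epsilon+(N\epsilon)^{-2}$ is smallest at $\epsilon\asymp N^{-2/3}$.

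## 2 Related Work

**Constrained RLHF:** Dai et al. (2024) and Wachi et al. (2024) study alignment under expected-reward constraints. Our model, its Gibbs reduction, and the Slater bound on the multipliers come from Latham and Moharrami (2026). Their high-probability guarantee is a different requirement from ours, and our faster rates do not apply to it.

**Estimated constraints:** Xue et al. (2022) calibrate the probability of feasibility, assuming a unique primal–dual pair. Feasibility on average is the guarantee of conformal risk control (Angelopoulos et al., 2024). Margins of order $1/N$ are known there for one monotone risk, for sequential thresholds (Joshi et al., 2025), and for stable algorithms (Angelopoulos, 2026). Our $1/N$ rate is in the same spirit. The new results are the exact condition under which it fails and the rate that replaces it.

**Nonsmooth functionals:** Non-unique multipliers make the optimal value nondifferentiable (Shapiro, 1991). Nondifferentiable functionals have no locally asymptotically unbiased estimators (Hirano and Porter, 2012); see also Doss and Sethuraman (1989). We borrow unbiased estimation of a polynomial surrogate from Lepski et al. (1999) and Cai and Low (2011). Our lower bound uses a second-order information inequality in the manner of Bhattacharyya (1946). Our trade-off is of the type studied by Brown and Low (1996).

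## 3 Formulation

The prompt and response sets are finite. The prompt law $d_0$, reference policy $\pi_0$, features $\phi(x,a)\in\mathbb R^d$, and constants $\eta,B,\rho,b_k$ are known. A comparison $w=(x,a,a')$ has law $\mu_0(w)=d_0(x)\pi_0(a|x)\pi_0(a'|x)$ and feature difference $\Delta_w=\phi(x,a)-\phi(x,a')$.

Oracle 1 is the target, and the oracles in $\mathcal K=\{2,\dots,m+1\}$ are protected. Each comparison receives labels $y\in\{0,1\}^{m+1}$. An *instance* is a law $P$ of $(w,y)$, and the learner sees $N$ independent draws.

**Assumption 1 (Coverage and identifiability).** The laws $d_0$ and $\pi_0$ have full support, $\|\phi\|\le1$, and the vectors $\Delta_w$ span $\mathbb R^d$.

**Assumption 2 (Linear rewards).** For the logistic function $\sigma$, we have $P(y_k=1\mid w)=\sigma(\langle\theta_k,\Delta_w\rangle)$ with $\|\theta_k\|\le B$. The labels of one comparison may be arbitrarily dependent.

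Write $\theta=(\theta_1,\dots,\theta_{m+1})$ and $\psi(\pi)=\mathbb E_\pi\phi$. The objective and slacks are

$$
J(\pi)=\langle\theta_1,\psi(\pi)\rangle-\eta\,\mathbb E_xD_{\rm KL}(\pi\|\pi_0),\qquad s_k(\psi)=\langle\theta_k,\psi\rangle-b_k .
$$

**Assumption 3 (Slater's condition).** Some policy has $s_k\ge\rho>0$ for all $k\in\mathcal K$.

Let $\mathcal P$ be the class of these instances. Let $\pi^*$ maximize $J$ subject to nonnegative slacks, and put $\psi^*=\psi(\pi^*)$.

**Definition 1.** A possibly randomized learner $(\widehat\pi_N)$ is *feasible on average* if there is $N_0$ such that

$$
\mathbb E_P\,s_k(\psi(\widehat\pi_N))\ge0\qquad\text{for all }N\ge N_0,\ P\in\mathcal P,\ k\in\mathcal K .
$$

Its gap is $\mathcal R_N(P)=J(\pi^*)-\mathbb E_PJ(\widehat\pi_N)$.

**Definition 2.** An instance is *regular* if the inequalities in Assumptions 2 and 3 are strict, $\psi^*\ne0$, and $C_w=\operatorname{Cov}(y\mid w)$ is nonsingular for every $w$.

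**Scope of assumptions.** Feasibility is required on all of $\mathcal P$, including irregular instances. Regularity allows two oracles to have the same reward, but not to give identical labels with certainty. The condition $\psi^*\neq0$ holds whenever an active threshold is nonzero.

Our gap bounds are asymptotic in $N$ with the model fixed. Constants $c,C$ depend on the known quantities, and also on the instance when one has been fixed. The notation $\widetilde O$ hides powers of $\log N$.

## 4 Analysis

### 4.1 Reward Estimation

Define the injective linear map $D$ by $(D\theta)_{w,k}=\langle\theta_k,\Delta_w\rangle$. Let $U_w$ be the diagonal part of $C_w$. Let $V$ be block diagonal with blocks $\mu_0(w)^{-1}U_w^{-1}C_wU_w^{-1}$. At a regular instance, put

$$
\Gamma=(D^\top V^{-1}D)^{-1}.
$$

This is the asymptotic covariance of weighted least squares on empirical logits (Grizzle et al., 1969).

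We need almost unbiased logits, so we use the familiar replacement of logarithms by harmonic numbers $\mathrm{Har}(i)=\sum_{l=1}^i1/l$. Given $j$ tuples, let $j^{\,1}_{w,k}$ and $j^{\,0}_{w,k}$ count those with comparison $w$ and $y_k=1$ or $0$. Set

$$
\widehat\ell_{w,k}=\mathrm{Har}(j^{\,1}_{w,k})-\mathrm{Har}(j^{\,0}_{w,k}).
$$

**Lemma 1.** Uniformly on $\mathcal P$, for $0<t\le1$,

$$
\|\mathbb E\widehat\ell-D\theta\|\le Ce^{-cj},\qquad \mathbb P(\|\widehat\ell-D\theta\|>t)\le Ce^{-cjt^2},\qquad \|\widehat\ell\|\le C\log(2j).
$$

Moreover, $\mathbb E\|\widehat\ell-D\theta\|^4=O(j^{-2})$, and $j\operatorname{Cov}(\widehat\ell)\to V$ at each instance.

### 4.2 Dual Problem Analysis

Let $A(\vartheta)=\mathbb E_x\log\sum_a\pi_0(a|x)e^{\langle\vartheta,\phi(x,a)\rangle}$, so that $0\prec\nabla^2A\preceq \mathrm{Id}$. Put $F=\eta A^*$, where $A^*$ is the convex conjugate. Let $\mathcal M$ be the set of feature means of policies.

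By exponential-family duality (Wainwright and Jordan, 2008), $F(\psi)$ is the least KL penalty of a policy with mean $\psi$. It is $\eta$-strongly convex on $\mathcal M$ and smooth on the interior $\mathcal M^\circ$. For $\psi\in\mathcal M^\circ$, the least penalty is attained by the Gibbs policy $\pi_\psi\propto\pi_0\exp(\langle\nabla F(\psi),\phi\rangle/\eta)$.

The dual function is

$$
g(\lambda)=\eta A\Big(\big(\theta_1+\textstyle\sum_k\lambda_k\theta_k\big)/\eta\Big)-\langle\lambda,b\rangle,\qquad\lambda\ge0 .
$$

For $T\subseteq\mathcal K$, let $\Theta_T$ have columns $\theta_k$, $k\in T$. Define

$$
I=\{k:s_k(\psi^*)=0\},\qquad \nu=\nabla F(\psi^*)-\theta_1,\qquad H=\nabla^2F(\psi^*).
$$

By the KKT conditions, the dual minimizers form the set $\Lambda=\{\lambda\in\mathbb R_+^I:\Theta_I\lambda=\nu\}$. Let $S\subseteq I$ be the union of their supports. We call the instance *redundant* if $\Lambda$ has more than one point, and *strictly complementary* if $S=I$.

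Let $D_F$ be the Bregman divergence of $F$. For every policy with mean $\psi$ and every $\lambda\in\Lambda$,

$$
J(\pi^*)-J(\pi)\ge\langle\nu,\psi-\psi^*\rangle+D_F(\psi,\psi^*),\qquad \langle\nu,\psi-\psi^*\rangle=\sum_k\lambda_ks_k(\psi). \tag{1}
$$

The inequality is an equality for Gibbs policies.

The next lemma collects standard sensitivity facts (cf. Robinson, 1982; Kyparisis, 1985).

**Lemma 2.** Perturb $(\theta,b)$ by at most $\tau$, and let $(\widetilde\psi,\widetilde\lambda)$ be an optimal pair of the perturbed problem.

(a) Uniformly on $\mathcal P$, for small $\tau$, we have $\|\widetilde\lambda\|\le C$, the mean $\widetilde\psi$ lies in a fixed compact subset of $\mathcal M^\circ$, and the optimal value changes by at most $C\tau$.

(b) At a fixed instance, $\|\widetilde\psi-\psi^*\|+\operatorname{dist}(\widetilde\lambda,\Lambda)=O(\tau)$.

(c) An instance is redundant if and only if $\ker\Theta_S\ne\{0\}$. There are always vectors $e,v$ with $\Theta_I^\top e\ge\mathbf 1$, $\Theta_S^\top v=0$, and $\Theta_{I\setminus S}^\top v\ge\mathbf 1$.

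Thus redundancy does not require identical groups. Any linear relation among the rewards in $S$ suffices.

We now define its price at a regular instance. For $T\in\{S,I\}$, let $\Pi_T$ be the orthogonal projector onto $K_T=\ker\Theta_T$. For a perturbation $h$ of $\theta$, put

$$
Z_Th=\Pi_T\big(\langle h_k,\psi^*\rangle\big)_{k\in T},\qquad\Omega_T=Z_T\Gamma Z_T^\top .
$$

The vector $Z_Th$ is the part of the change in slacks that no move of the policy can cancel to first order. Since $\psi^*\ne0$, the matrix $\Omega_T$ is positive definite on $K_T$.

Consider a quadratic map $q(\zeta)=q_0+q_1\zeta+Q[\zeta,\zeta]$ into $\mathbb R^d$, with $Q$ symmetric. Write $\|Q\|_{H,\Omega}^2=\mathbb E\|Q[G,G']\|_H^2$, where $G,G'\sim\mathcal N(0,\Omega)$ are independent. Define

$$
\mathfrak c_T=\inf_q\Big\{\langle\nu,q_0\rangle+\|Q\|_{H,\Omega_T}^2\ :\ \Theta_T^\top q(\zeta)+\zeta\ge0\ \text{ for all }\zeta\in K_T\Big\}. \tag{2}
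$$

Nonnegativity of a quadratic on a linear space is a linear matrix inequality, so (2) is a semidefinite program.

**Proposition 1.** At a regular redundant instance, $\mathfrak c_S$ and $\mathfrak c_I$ are positive and finite.

**Theorem 1.** Let a learner be feasible on average, and let $P$ be regular.

(a) If $I\ne\emptyset$, then $\liminf_N N\,\mathcal R_N(P)>0$.

(b) If $P$ is redundant, then $\liminf_N N^{2/3}\,\mathcal R_N(P)\ge\mathfrak c_S$.

These bounds hold at each instance, even for a learner designed with that instance in mind.

## 5 Algorithm

The learner first solves the dual on a pilot sample. It then builds a polynomial $u(h)$ that would repair the pilot policy if the pilot error were $h$. Finally, it estimates that polynomial from the remaining data, almost without bias.

**Algorithm 1: Polynomial repair of the plug-in policy**

*Require:* an exponent $\alpha\in(1/2,2/3]$ and a pilot size $n\in[N/\log N,N/2]$. Set

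$$
L=\lceil\log N\rceil,\qquad r=L^3N^{-1/2},\qquad\epsilon=(N-n)^{-\alpha},\qquad\delta=L^2r^2/\epsilon .
$$

1. **Pilot.** From $n$ tuples compute $\widetilde\theta=D^\dagger\widehat\ell$ and the empirical version $\widetilde V$ of $V$. Put $\widetilde\Gamma=(D^\top\widetilde V^{-1}D)^{-1}$ and $W=\widetilde\Gamma D^\top\widetilde V^{-1}$. Solve the problem for $\widetilde\theta$ to obtain $\widetilde\psi,\widetilde\lambda,\widetilde\nu,\widetilde H$. Define
$$
z_k(h)=\langle\widetilde\theta_k+h_k,\widetilde\psi\rangle-b_k,\qquad \widetilde I=\{k:z_k(0)\le N^{-1/4}\},
$$
$$
\widetilde\Lambda=\{\lambda\in\mathbb R_+^{\widetilde I}:\|\widetilde\Theta_{\widetilde I}\lambda-\widetilde\nu\|\le N^{-1/4}\}.
$$

2. **If $\operatorname{diam}\widetilde\Lambda>N^{-1/8}$.** Form $\bar\Theta$ by deleting the singular values of $\widetilde\Theta_{\widetilde I}$ below $N^{-1/4}$. Let $\widetilde\Pi$ project onto $\ker\bar\Theta$, and put $M=(\bar\Theta^\top)^\dagger$. Let $\widetilde Z$ be the linear part of $h\mapsto\widetilde\Pi z_{\widetilde I}(h)$, and put $\widetilde\Omega=\widetilde Z\widetilde\Gamma\widetilde Z^\top$. Among quadratic maps $q:\mathbb R^{\widetilde I}\to\mathbb R^d$ with coefficients bounded by $L$, solve
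$$
\min\ \langle\widetilde\nu,q_0\rangle+\|Q\|^2_{\widetilde H,\widetilde\Omega}\quad\text{s.t.}\quad\bar\Theta^\top q(\zeta)+\zeta\ge\tfrac{1+\|\zeta\|^2}{L}\mathbf 1\ \text{ on }\ker\bar\Theta. \tag{3}
$$
Set $u(h)=-Mz_{\widetilde I}(h)+\epsilon\,q\big(\widetilde\Pi z_{\widetilde I}(h)/\epsilon\big)$.

3. **Otherwise.** Put $\widetilde S=\{k:\widetilde\lambda_k>N^{-1/4}\}$ and $M=(\widetilde\Theta_{\widetilde S}^\top)^\dagger$. Let $e,v$ be the shortest vectors satisfying the conditions of Lemma 2(c) for $\widetilde\theta,\widetilde S,\widetilde I$. With $\kappa=\max\{1,\|M\|,\|e\|,\|v\|,\|\widetilde\theta\|\}$ and $\omega(h)=n^{-1/2}+n^{1/2}\|h\|^2$, set
$$
u(h)=-Mz_{\widetilde S}(h)+2\kappa^2\omega(h)\,v+4\kappa^3\omega(h)^2e .
$$

4. **Certificate.** Check that these objects exist, that $\|W\|\le L$, and that for all $\|h\|\le r$ and $k\in\mathcal K$,
$$
\langle\widetilde\theta_k+h_k,\widetilde\psi+u(h)\rangle\ge b_k+N^{-2},\qquad\|u(h)\|\le\delta. \tag{4}
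$$
If the check fails, return the optimum for $\widetilde\theta$ with thresholds $b_k+2r$, or $\pi_0$ if there is none.

5. **Repair.** Split the remaining data into $L$ blocks of size $n'=\lfloor(N-n)/L\rfloor$. From block $i$ compute $h^i=W\widehat\ell^{\,i}-\widetilde\theta$. Form the U-statistic $\widehat u$ by replacing each homogeneous term $u_j[h,\dots,h]$ of $u$ with the average of $u_j[h^{i_1},\dots,h^{i_j}]$ over distinct blocks. Return $\pi_{\widetilde\psi+\widehat u}$ if all $\|h^i\|\le2r$ and $\widetilde\psi+\widehat u\in\mathcal M^\circ$. Otherwise return $\pi_0$.

Feasibility rests on the certificate, so it survives a wrong guess about redundancy.

**Theorem 2.** Algorithm 1 has the following properties.

(a) It is feasible on average, and $\sup_{P\in\mathcal P}\mathcal R_N(P)=\widetilde O(N^{\alpha-1})$.

(b) At a regular instance that is not redundant, $\mathcal R_N(P)=O(1/n)$.

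(c) At a regular redundant instance, $\mathcal R_N(P)\le(\mathfrak c_I+o(1))(N-n)^{-\alpha}$.

Theorems 1 and 2 together give the main result.

**Corollary 1.** Take $\alpha=2/3$. With $n=\lfloor N/2\rfloor$, Algorithm 1 has the optimal order at every regular instance with an active constraint:

$$
\mathcal R_N(P)\asymp\begin{cases}N^{-1},&\text{if the dual minimizer is unique},\\ N^{-2/3},&\text{otherwise}.\end{cases}
$$

With $n=\lceil N/\log N\rceil$, it satisfies $N^{2/3}\mathcal R_N(P)\to\mathfrak c_S$ at every regular, redundant, strictly complementary instance. No learner that is feasible on average has a smaller limit inferior.

## 6 Example

Suppose all $m\ge2$ protected oracles share a parameter $\vartheta$ and a threshold. Let $g_1$ be the dual of the problem with one such constraint, and suppose its minimizer $\lambda_*$ is positive. Given $w$, let the protected labels have pairwise correlation $\varrho\in[0,1)$ and be uncorrelated with the target label. Define

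$$
\mathcal I=\mathbb E\big[\sigma'(\langle\vartheta,\Delta_w\rangle)\Delta_w\Delta_w^\top\big],\qquad\gamma=(1-\varrho)\,\psi^{*\top}\mathcal I^{-1}\psi^* .
$$

**Proposition 2.** If this instance is regular, then it is redundant and strictly complementary, and

$$
\mathfrak c_S=\frac34\,(m-1)\left(\frac{\lambda_*^2\,\gamma^2}{m^2\,g_1''(\lambda_*)}\right)^{1/3}.
$$

Each additional oracle supplies $N$ more labels about the same reward. The optimal gap nevertheless grows like $m^{1/3}$, because the learner must remain valid if the oracles differ slightly. Correlation between their labels lowers the price by the factor $(1-\varrho)^{2/3}$.

For a concrete case, take one prompt, features $\pm1$, uniform $\pi_0$, $\eta=1$, $\theta_1=0$, $\vartheta=1$, threshold $1/2$, and independent labels, with $B=2$ and $\rho=1/4$. Then $\psi^*=\tfrac12$, $\lambda_*=\tfrac12\log3$, $g_1''(\lambda_*)=\tfrac34$, and $\gamma=\tfrac12\cosh^21$. One protected oracle costs $\Theta(1/N)$. Two cost asymptotically about $0.39\,N^{-2/3}$.

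## 7 Extension: Worst-Case Performance

The rates in Corollary 1 are not uniform over instances, and they cannot be.

**Theorem 3.** Let a learner be feasible on average, and let $\alpha\in(1/2,2/3]$. If $\mathcal R_N(P)=O(N^{-\alpha})$ at one regular redundant instance, then

$$
\sup_{P'\in\mathcal P}\mathcal R_N(P')\ge N^{\alpha-1-o(1)}.
$$

So the exponent in Theorem 2(a) is optimal for every $\alpha$. In particular, attaining $N^{-2/3}$ at a redundant instance forces $N^{-1/3-o(1)}$ elsewhere. If $\mathcal P$ contains a regular redundant instance, no valid learner has a uniform rate $N^{-\alpha}$ with $\alpha>1/2$.

## 8 Conclusion and Future Work

When welfare floors must hold on average, uniqueness of the dual minimizer separates the rates $1/N$ and $N^{-2/3}$. Two limitations remain. If $S\ne I$, we determine the order but not the constant, since $\mathfrak c_S$ and $\mathfrak c_I$ may differ. Also, Algorithm 1 is meant to establish attainability. Its threshold $N_0$ depends on the rarest comparison, and we do not claim that the polynomial inequalities (4) can be checked efficiently in high dimension. Constructing a practical learner for large response sets is left open.

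## Appendix A: Proofs

### A.1 Proof of Lemma 1

Each count is $\mathrm{Bin}(j,p)$ with $p\ge\sigma(-2B)\min_w\mu_0(w)$. From $\mathrm{Har}(i)=\int_0^1\frac{1-t^i}{1-t}\,dt$ we obtain

$$
\mathbb E\,\mathrm{Har}(\mathrm{Bin}(j,p))=\sum_{l\le j}\frac{1-(1-p)^l}{l}=\mathrm{Har}(j)+\log p+\sum_{l>j}\frac{(1-p)^l}{l}.
$$

Subtracting this identity for the two counts proves the bias bound. Hoeffding's inequality and $\mathrm{Har}(i)=\log i+\text{const}+O(1/i)$ give the tail bound. The deterministic bound is immediate, and these two bounds give the fourth moment.

Put $p_w=\mathbb E[y\mid w]$. By the delta method, the influence function of $\widehat\ell_{w,k}$ is $\mathbf 1_w\,(y_k-p_{w,k})/(\mu_0(w)(U_w)_{kk})$. These functions have covariance $V$. The fourth moment supplies uniform integrability. ∎

### A.2 Proof of Lemma 2

(a) For small $\tau$, the Slater policy retains slack $\rho/2$. Weak duality gives $\widetilde g(0)\ge\widetilde g(\widetilde\lambda)\ge-C+\rho\|\widetilde\lambda\|_1/2$, so $\widetilde\lambda$ is bounded. Hence the Gibbs parameter is bounded. On bounded sets, $|\widetilde g-g|\le C\tau$, which bounds the change in value.

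(b) Put $x=\|\widetilde\psi-\psi^*\|$, and let $\widetilde s_k=s_k(\widetilde\psi)+O(\tau)$ be the perturbed optimal slacks. For $\lambda\in\Lambda$, complementary slackness gives $(\widetilde\lambda_k-\lambda_k)(\widetilde s_k-s_k(\psi^*))\le0$. Strong convexity and stationarity then give

$$
\eta x^2\le\langle\nabla F(\widetilde\psi)-\nabla F(\psi^*),\widetilde\psi-\psi^*\rangle\le C\tau\big(x+\|\widetilde\lambda-\lambda\|\big).
$$

Thus $x\to0$, and $\widetilde\lambda$ is supported on $I$ for small $\tau$. Stationarity also gives $\|\Theta_I\widetilde\lambda-\nu\|\le C(x+\tau)$. The bound of Hoffman (1952) states that

$$
\operatorname{dist}(\lambda',\Lambda)\le C\|\Theta_I\lambda'-\nu\|\qquad\text{for all }\lambda'\in\mathbb R^I_+ . \tag{5}
$$

Choosing $\lambda$ nearest to $\widetilde\lambda$ yields $x^2\le C\tau(x+\tau)$, which proves (b).

(c) By convexity, some $\lambda^\circ\in\Lambda$ is positive on all of $S$. It can be moved within $\Lambda$ along any vector of $\ker\Theta_S$. Conversely, differences of points of $\Lambda$ lie in that kernel.

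Take $e=(\psi_{\rm Slater}-\psi^*)/\rho$. If no $v$ existed, Farkas' lemma would give $\beta\in\ker\Theta_I$ whose restriction to $I\setminus S$ is nonnegative and nonzero. Then $\lambda^\circ+t\beta\in\Lambda$ for small $t>0$, contradicting the definition of $S$. ∎

### A.3 Proof of Proposition 1

The map $q(\zeta)=(1+\|\zeta\|^2)e$ is feasible, so $\mathfrak c_T<\infty$.

Let $q$ be feasible, take distinct $\lambda,\lambda'\in\Lambda$, and put $\zeta=\lambda'-\lambda\in K_T$. Pairing the constraint at $0$ with $\lambda$ gives $\langle\nu,q_0\rangle\ge0$. Now pair the constraint at $\zeta$ with $\lambda$, pair the constraint at $-\zeta$ with $\lambda'$, and add:

$$
2\langle\nu,q_0\rangle+2\langle\nu,Q[\zeta,\zeta]\rangle\ge\|\zeta\|^2 .
$$

Since $\|\cdot\|_{H,\Omega_T}$ is a norm on bilinear maps on $K_T$, the two nonnegative terms of (2) cannot both be arbitrarily small. ∎

### A.4 Proof of Theorem 1

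Put $X=\psi(\widehat\pi_N)-\psi^*$, so $\|X\|\le2$. Unmarked expectations are under $P$. Feasibility and (1) give

$$
\langle\nu,\mathbb EX\rangle\ge0,\qquad\tfrac\eta2\,\mathbb E\|X\|^2\le\mathcal R_N(P). \tag{6}
$$

**Nearby instances.** Let $p_w(\theta)$ be the vector of label probabilities under $\theta$. Define $P_h=(1+f_h)P$, where

$$
f_h(w,y)=\big(p_w(\theta+h)-p_w(\theta)\big)^\top C_w^{-1}\big(y-p_w(\theta)\big).
$$

For small $h$, this is a probability law with comparison law $\mu_0$ and conditional label means $p_w(\theta+h)$. By regularity it belongs to $\mathcal P$. Write $\mathbb E_h$ for expectation under it.

We have $f_h=\varsigma_h+O(\|h\|^2)$, where

$$
\varsigma_h=(U_w(Dh)_w)^\top C_w^{-1}(y-p_w),\qquad\mathbb E\varsigma_h=0,\qquad\mathbb E\,\varsigma_h\varsigma_{h'}=h^\top\Gamma^{-1}h' .
$$

For $\|h\|=O(N^{-1/2})$, the likelihood ratio of the sample has second moment $(1+\mathbb Ef_h^2)^N=O(1)$. By Cauchy–Schwarz and (6),

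$$
\|\mathbb E_hX\|\le C\sqrt{\mathcal R_N(P)}. \tag{7}
$$

For $k\in I$, feasibility under $P_h$ reads

$$
\langle\theta_k+h_k,\mathbb E_hX\rangle+\langle h_k,\psi^*\rangle\ge0. \tag{8}
$$

**Part (a).** Take $h_k=-N^{-1/2}\psi^*$ for one $k\in I$, and set the other components to zero. Then (8) gives $\|\mathbb E_hX\|\ge cN^{-1/2}$, and (7) finishes the proof.

**Part (b).** Put $\epsilon=N^{-2/3}$, and pass to a subsequence with $\mathcal R_N(P)/\epsilon\to c_*<\infty$. We must show $c_*\ge\mathfrak c_S$. Drop the subscript $S$ from $K,Z,\Omega$.

For $\zeta\in K$, put $h(\zeta)=\Gamma Z^\top\Omega^{-1}\zeta$, so that $Zh(\zeta)=\zeta$. Let $\varsigma_i(\zeta)$ be $\varsigma_{h(\zeta)}$ evaluated at sample $i$. Then $\mathbb E\,\varsigma_i(\zeta)\varsigma_i(\zeta')=\zeta^\top\Omega^{-1}\zeta'$.

*Step 1: the mean of the learner is locally quadratic.* For fixed $\zeta$, expand the likelihood ratio of $P_{\epsilon h(\zeta)}$ as

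$$
\prod_i(1+f_i)=1+\epsilon\sum_i\varsigma_i+\epsilon^2\sum_{i<j}\varsigma_i\varsigma_j+\mathrm{Rem}.
$$

Products of centered factors over distinct index sets are orthogonal. Therefore

$$
\mathbb E\,\mathrm{Rem}^2=O\big(N\epsilon^4+N^2\epsilon^6+(N\epsilon^2)^3\big)=O(1/N).
$$

By (6), $\|\mathbb E[X\,\mathrm{Rem}]\|=O(\sqrt{\epsilon/N})=o(\epsilon)$. Hence $\mathbb E_{\epsilon h(\zeta)}X=\epsilon q_N(\zeta)+o(\epsilon)$ for the quadratic map

$$
q_N(\zeta)=\epsilon^{-1}\mathbb EX+\mathbb E\Big[X\sum_i\varsigma_i(\zeta)\Big]+\epsilon\,\mathbb E\Big[X\sum_{i<j}\varsigma_i(\zeta)\varsigma_j(\zeta)\Big].
$$

*Step 2: its cost is asymptotically at most $c_*$.* Choose a basis $(\zeta_a)$ of $K$ that is orthonormal for $\Omega^{-1}$. Put $T_{ab}=\sum_{i\ne j}\varsigma_i(\zeta_a)\varsigma_j(\zeta_b)$. The quadratic part of $q_N$ satisfies

$$
Q_N[\zeta_a,\zeta_b]=\tfrac\epsilon2\,\mathbb E[XT_{ab}],\qquad\|Q_N\|_{H,\Omega}^2=\sum_{a,b}\|Q_N[\zeta_a,\zeta_b]\|_H^2 .
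$$

Fix a small $t>0$, and let $X'=X\mathbf 1\{\|X\|\le t\}$. The variables $T_{ab}$ with $a\le b$ are orthogonal. Their second moments are $2N(N-1)$ for $a=b$ and $N(N-1)$ otherwise. Bessel's inequality, the identity $\epsilon^3N^2=1$, and Taylor's theorem give

$$
\frac{\epsilon^2}4\sum_{a,b}\|\mathbb E[X'T_{ab}]\|_H^2\le\frac{\mathbb E\|X'\|_H^2}{2\epsilon}\le(1+Ct)\,\frac{\mathbb ED_F(\psi^*+X,\psi^*)}{\epsilon}.
$$

The scores are bounded and centered, so $\|T_{ab}\|_{L^4}=O(N)$. By (6), $\mathbb P(\|X\|>t)=O(\epsilon)$. Hölder's inequality now gives

$$
\epsilon\,\|\mathbb E[(X-X')T_{ab}]\|=O(\epsilon^{7/4}N)=o(1).
$$

Apply (1), let $N\to\infty$, and then let $t\to0$. This yields

$$
\limsup_N\big(\langle\nu,q_N(0)\rangle+\|Q_N\|_{H,\Omega}^2\big)\le c_* . \tag{9}
$$

*Step 3: a limit is feasible for (2).* Since $K^\perp$ is the range of $\Theta_S^\top$, there is a linear map $\beta$ with

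$$
(\langle h_k(\zeta),\psi^*\rangle)_{k\in S}=\zeta+\Theta_S^\top\beta(\zeta).
$$

Add $\beta$ to $q_N$, which leaves (9) unchanged. By (7), (8), and Step 1, the polynomials $\Psi_N(\zeta)=\Theta_S^\top q_N(\zeta)+\zeta$ satisfy $\liminf_N\Psi_N(\zeta)\ge0$ coordinatewise, for every $\zeta\in K$.

Their quadratic coefficients are bounded by (6) and (9). Their constant terms are bounded because $\langle\lambda^\circ,\Psi_N(0)\rangle=\langle\nu,q_N(0)\rangle$ is bounded and $\lambda^\circ$ is positive on $S$. Evaluating at $\pm\zeta_a$ then bounds their linear coefficients.

Project the constant and linear coefficients of $q_N$ onto the range of $\Theta_S$, which contains $\nu$. This changes neither $\Psi_N$ nor the cost, and it makes all coefficients of $q_N$ bounded. A subsequential limit is feasible for (2) and has cost at most $c_*$. ∎

### A.5 Proof of Theorem 2

Call a quantity *negligible* if it is $O(N^{-p})$ for every $p$. Put $h^*=\theta-\widetilde\theta$, and let $\widehat\psi$ be the mean of the returned policy. For large $N$, we have $L\epsilon\le r\le\delta$ and $\delta\to0$.

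By Lemma 1, $\|h^*\|\le r$ outside an event of negligible probability, uniformly on $\mathcal P$. We condition on such a pilot. Slacks and gaps are bounded, so the other pilots contribute negligibly.

**Part (a).** If the certificate fails, the returned policy has true slacks at least $r$. Its gap is $O(r)$ by Lemma 2(a).

Suppose the certificate holds. Since $WD=\mathrm{Id}$ and $\|W\|\le L$, Lemma 1 shows that the $h^i$ are i.i.d. with mean $\bar h$ negligibly close to $h^*$. They are always $O(L^2)$, and all satisfy $\|h^i\|\le2r$ except with negligible probability.

By (4) and equivalence of norms on polynomials of degree at most four, $\|u_j\|\le C\delta r^{-j}$. Thus $\widehat u$ is always polynomially bounded in $N$. When all $\|h^i\|\le2r$, it is $O(\delta)$, and $\widetilde\psi+\widehat u$ lies in a fixed compact subset of $\mathcal M^\circ$.

Independence of the blocks gives $\mathbb E\widehat u=u(\bar h)$. Therefore

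$$
\mathbb E[\widehat\psi\mid\text{pilot}]=\widetilde\psi+u(h^*)+\text{negligible}. \tag{10}
$$

By (4) at $h^*$, each expected slack is at least $N^{-2}$ minus a negligible term. All bounds are uniform on $\mathcal P$, which proves feasibility. By Lemma 2(a), the gap is $O(r+\delta)=\widetilde O(N^{\alpha-1})$.

**Choice of branch.** Now fix a regular instance. By Hoeffding's inequality we may also assume $\|\widetilde V-V\|\le r$, so $W=O(1)$. All estimates below are uniform over these pilots.

Lemma 2(b) gives $\widetilde I=I$ and $\widetilde\nu=\nu+O(r)$. It also gives $z_I(h)=O(r)$ for $\|h\|\le r$. Hence $\Lambda\subseteq\widetilde\Lambda$. For $\lambda\in\widetilde\Lambda$, inequality (5) gives $\operatorname{dist}(\lambda,\Lambda)\le C(N^{-1/4}+r\|\lambda\|)$. Since $\Lambda$ is bounded, this distance is $O(N^{-1/4})$.

So, for large $N$, Step 2 is selected exactly when $P$ is redundant. Constraints outside $I$ have slack bounded away from zero, and they satisfy (4) once $\|u\|\le\delta$.

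Write $\xi_i=h^i-\bar h$, and let $\bar\xi$ be their average. By Lemma 1 and $W\widetilde VW^\top=\widetilde\Gamma$,

$$
\operatorname{Cov}(\xi_i)\preceq(1+o(1))\,\widetilde\Gamma/n'. \tag{11}
$$

**Part (b).** Lemma 2(b) gives $\widetilde S=S$, so $z_S(0)=0$. The matrix $\Theta_S$ has full column rank, so $\widetilde\Theta_S^\top M=\mathrm{Id}$ and $M=O(1)$. To see that $\kappa=O(1)$, double the true vectors $e,v$ of Lemma 2(c) and project the second onto $\ker\widetilde\Theta_S^\top$.

For $\|h\|\le r$, we have $\|h\|\le\omega\le2\delta/L^2$. Also $\|z_S\|\le\omega$, and $z_k\ge-\omega$ on $I$. For large $N$, the definition of $u$ gives

$$
\|u\|\le\tfrac72\kappa^3\omega,\qquad z_k+\langle\widetilde\theta_k,u\rangle\ge4\kappa^3\omega^2\quad(k\in I).
$$

Adding $\langle h_k,u\rangle$ leaves slack at least $\omega^2/2\ge1/(2n)$, so the certificate holds. For $k\in S$, the same slack is $O(\omega^2)$. Put $\omega_*=\omega(h^*)$. By (10), the linear term of (1) has conditional mean $O(\omega_*^2)$.

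For the Bregman term, we treat the three parts of $\widehat u$ separately. The affine part has second moment $O(\|h^*\|^2+1/N)$. The U-statistic for $\|h\|^2$ equals

$$
\|\bar h\|^2+2\langle\bar h,\bar\xi\rangle+\frac1{L(L-1)}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle .
$$

By (11), its variance is $O(\|h^*\|^2/N+1/N^2)$. So the U-statistic for $\omega$ has second moment $O(\omega_*^2)$. The one for $\omega^2$ is $\widetilde O(1/N)$ when all $\|h^i\|\le2r$.

Since $\|\widetilde\psi-\psi^*\|=O(\|h^*\|)$, the conditional gap is $O(\omega_*^2)$. The fourth moment in Lemma 1 gives $\mathbb E\omega_*^2=O(1/n)$.

**Part (c).** By Weyl's inequality, $\bar\Theta$ has the same rank as $\Theta_I$ and differs from it by $O(r)$. Hence

$$
M=O(1),\qquad\widetilde\Pi=\Pi_I+O(r),\qquad\bar\Theta^\top M=\mathrm{Id}-\widetilde\Pi,\qquad\widetilde\Omega\to\Omega_I .
$$

*The value of (3).* Let $q'$ be feasible for (2) with $T=I$, and fix $t>0$. For large $N$, the map $\zeta\mapsto q'(\Pi_I\zeta)+t(1+\|\zeta\|^2)e$ is feasible for (3), because the perturbations change each constraint by $O(r)(1+\|\zeta\|^2)$. Its cost tends to the cost of $q'$ plus $O(t)$. So the value of (3) is at most $\mathfrak c_I+o(1)$. Let $q$ be its minimizer.

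*The certificate.* For $\|h\|\le r$, put $\zeta=\widetilde\Pi z_I(h)/\epsilon$ and $\varpi=\epsilon(1+\|\zeta\|^2)$. Then $\varpi\le Cr^2/\epsilon$, so $\|u\|\le C(r+L\varpi)\le\delta$. Under $\widetilde\theta+h$, the slack vector of $\widetilde\psi+u(h)$ on $I$ is

$$
z_I+\bar\Theta^\top u+O(r\|u\|)=\epsilon\big(\zeta+\bar\Theta^\top q(\zeta)\big)+O(r^2+rL\varpi). \tag{12}
$$

By (3), each coordinate is at least $\varpi/(2L)\ge N^{-2}$. So the certificate holds.

*The linear term.* We have $z_I(h^*)=\Theta_I^\top(\widetilde\psi-\psi^*)$ and $\widetilde\Pi\bar\Theta^\top=0$. Therefore

$$
\widetilde\Pi z_I(h^*)=\widetilde\Pi(\Theta_I-\bar\Theta)^\top(\widetilde\psi-\psi^*)=O(r^2).
$$

At $h^*$ we thus have $\zeta=O(r^2/\epsilon)=o(1)$. Pair (12) with $\lambda\in\Lambda$, and use $\bar\Theta\lambda=\widetilde\nu+O(r)$. The linear term of (1) then has conditional mean $\epsilon\langle\widetilde\nu,q_0\rangle+\widetilde O(1/N)$. The same pairing in (3) at $\zeta=0$ gives $\langle\widetilde\nu,q_0\rangle\ge-o(1)$.

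*The Bregman term.* Since $u$ is quadratic,

$$
\widehat u=u(\bar h)+u'(\bar h)\bar\xi+Y,\qquad Y=\frac1{\epsilon L(L-1)}\sum_{i\ne j}Q[\widetilde Z\xi_i,\widetilde Z\xi_j].
$$

Because $\zeta=o(1)$ at $\bar h$, we have $u(\bar h)=O(r)$ and $u'(\bar h)=O(L)$. So $\widetilde\psi+\widehat u-\psi^*-Y$ has $L^2$ norm $\widetilde O(N^{-1/2})$.

Distinct unordered pairs in $Y$ are orthogonal. The second moment of a bilinear map at independent centered vectors depends only on their covariance, and increases with it. By (11) and $\widetilde H\to H$,

$$
\tfrac12\,\mathbb E\|Y\|_H^2\le\frac{(1+o(1))\,\|Q\|^2_{\widetilde H,\widetilde\Omega}}{\epsilon^2L(L-1)\,n'^2}\le(1+o(1))\,\epsilon\,\|Q\|^2_{\widetilde H,\widetilde\Omega}.
$$

The last step uses $\epsilon^3(N-n)^2\ge1$.

Outside a negligible event, $\|\widehat\psi-\psi^*\|=O(\delta)$, so $D_F(\widehat\psi,\psi^*)=(\tfrac12+o(1))\|\widehat\psi-\psi^*\|_H^2$. Adding the two terms of (1) bounds the gap by $\epsilon$ times the value of (3), plus $o(\epsilon)$. ∎

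### A.6 Proof of Proposition 2

Here $\Lambda=\{\lambda\ge0:\sum_k\lambda_k=\lambda_*\}$. Thus $S=I=\mathcal K$, $K_S=\mathbf 1^\perp$, and $\nu=\lambda_*\vartheta$. The protected block of $\Gamma$ is $((1-\varrho)\mathrm{Id}+\varrho\mathbf 1\mathbf 1^\top)\otimes\mathcal I^{-1}$, so $\Omega_S=\gamma\Pi_S$. Also $g_1''(\lambda_*)=\vartheta^\top H^{-1}\vartheta$.

The constraints of (2) involve only $p=\langle\vartheta,q\rangle$, and they read $p(\zeta)\ge\max_k(-\zeta_k)$. By Cauchy–Schwarz, the cheapest map with a given $p$ is $q=p\,H^{-1}\vartheta/g_1''(\lambda_*)$.

The program is convex and invariant under permutations. We may therefore average over permutations and take $p=a+a'\|\zeta\|^2$. On $\mathbf 1^\perp$ we have $\max_k(-\zeta_k)\le\sqrt{1-1/m}\,\|\zeta\|$, with equality along a ray. Hence

$$
\mathfrak c_S=\min\Big\{\lambda_*a+\frac{(m-1)\gamma^2a'^2}{g_1''(\lambda_*)}\ :\ a,a'>0,\ \ 4aa'\ge1-\frac1m\Big\}.
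$$

Eliminate $a'$ and use $\min_{a>0}(\lambda_*a+c/a^2)=3(\lambda_*^2c/4)^{1/3}$. ∎

### A.7 Proof of Theorem 3

Use the notation of Section A.4. Choose distinct $\lambda,\lambda'\in\Lambda$. Put $h_k=(\lambda'_k-\lambda_k)\psi^*$ for $k\in I$, and set the other components to zero. For $|t|\le N^{-1/2}$, define $\varphi(t)=\langle\nu,\mathbb E_{th}X\rangle$.

By (7), $\mathbb E_{th}X\to0$ uniformly on this interval. Weight (8) by $\lambda$ at $th$ and by $\lambda'$ at $-th$. Adding gives

$$
\varphi(t)+\varphi(-t)\ge ct\qquad(0\le t\le N^{-1/2}).
$$

By (1), $\varphi(0)\le CN^{-\alpha}$. Take $t$ to be a large constant multiple of $N^{-\alpha}$. The second difference of $\varphi$ at this step is at least $cN^{-\alpha}$, so $\sup|\varphi''|\ge cN^{\alpha}$.

Let $M_N=\sup_{P'}\mathcal R_N(P')$. Inequality (8) gives $\varphi(t)\ge-C|t|$. Inequality (1) and Lemma 2(a) give $\varphi(t)\le\mathcal R_N(P_{th})+C|t|$. Hence $\Phi(x)=\varphi(xN^{-1/2})$ satisfies, on $[-1,1]$,

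$$
\|\Phi\|_\infty\le M_N+CN^{-1/2},\qquad\|\Phi''\|_\infty\ge cN^{\alpha-1}.
$$

The formula $\Phi(x)=\mathbb E\big[\langle\nu,X\rangle\prod_i(1+f_{xh/\sqrt N}(w_i,y_i))\big]$ extends $\Phi$ analytically to the complex disc $|x|\le2$. By Cauchy–Schwarz, it is bounded there by $C(1+C/N)^{N/2}=O(1)$. Cauchy's estimates give $\|\Phi^{(j)}\|_\infty\le C_j$ on $[-1,1]$ for every $j\ge0$.

For $j\ge3$, the Landau–Kolmogorov inequality on an interval states that

$$
\|\Phi''\|_\infty\le C_j\,\|\Phi\|_\infty^{1-2/j}\big(\|\Phi\|_\infty+\|\Phi^{(j)}\|_\infty\big)^{2/j}.
$$

Therefore $M_N+CN^{-1/2}\ge c_jN^{-(1-\alpha)/(1-2/j)}$. Since $1-\alpha<1/2$, the term $CN^{-1/2}$ is of lower order once $j$ is large. As $j$ is arbitrary, the theorem follows. ∎
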